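# Exact discriminating designs for many competing regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braess and Dette [*Ann. Statist.* **41** (2013) 897–922] identified the optimal value of the $T_p$-criterion with the squared error $E^2$ of a vector-valued Chebyshev approximation problem. Their bound on the support of an optimal design grows with the number of pairwise comparisons. We prove a version of this duality for exact designs with $N$ observations in which the number of comparisons does not appear. If the rival models span $m<N$ dimensions and have curvature $\kappa\in[0,1]$, some exact design has a criterion value of at least $c(m/N,\kappa)E^2$. The function $c$ is explicit and equals $1-m/N$ for linear or convex models. It is best possible for every $\kappa$, even if the $N$ points may carry arbitrary masses. Bounds that are uniform in the number of comparisons are also derived for analytic models of infinite linear dimension.

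## 1. Introduction

An experimenter who observes
$$Y=\eta(x,\theta)+\varepsilon$$
often has a long list of candidates for the function $\eta$ and a limited number $N$ of observations with which to tell them apart. This paper asks how $N$ must grow with the list if the experiment is to remain efficient.

The standard criteria for this purpose go back to Atkinson and Fedorov (1975a, 1975b). For two models, Dette and Titoff (2009) related $T$-optimality to uniform approximation. Braess and Dette (2013) treated the $T_p$-criterion, a weighted mean of $d$ pairwise comparisons. Their main theorem says that its maximum is the squared error of a best approximation of a $d$-variate function. In linear models the maximum is attained with at most $n+1$ support points, where $n$ counts the parameters of a rival model once for each comparison in which it occurs. Dette, Melas and Guchenko (2015) observed that Bayesian criteria lead to the same problem with hundreds of comparisons and developed an algorithm for it; see also Mogalle et al. (2022).

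These results concern approximate designs. Efficient rounding [Pukelsheim and Rieder (1992)] turns a design with $n+1$ points into an exact design with efficiency at least $1-(n+1)/N$, which says nothing when $d$ is large. Alternatively, one can discretize the space spanned by all residual functions. If its dimension is $m'$, the rounding theorem of Lau, Wang and Zhou (2024) gives the efficiency $(1-\sqrt{(m'-1)/N})^2$; see also Chkifa et al. (2026). Here $m'$ may again grow with $d$, and the loss is of order $N^{-1/2}$.

Two further lines of work are related. Woodruff and Yasuda (2024) construct weighted samples for multiple-response regression whose size does not depend on the number of responses; the size is at least quadratic in the inverse accuracy. Volume sampling gives a loss of order $N^{-1}$ for the $A$- and $D$-criteria in a single linear model [Nikolov, Singh and Tantipongpipat (2022); see also Dereziński, Warmuth and Hsu (2022)].

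In the present paper we strengthen the theorem of Braess and Dette to a duality for each finite $N$, and we determine the optimal constant. Two characteristics of the rival models enter, their joint dimension $m$ and a curvature $\kappa$. Both are defined in Section 2. The main result, Theorem 3.2, provides an exact design $\xi_N$ with
$$c(m/N,\kappa)\,E^2\le T(\xi_N)\le E^2 .$$
The loss $1-c$ is $m/N$ in linear models, and at most $m/((1-\kappa)N)$ whenever $\kappa<1$. The proof rests on a discretization inequality for $d$-variate functions, which is established in Section 4. In Section 5 we show that $c$ cannot be improved. Section 6 treats models such as the $\mathrm E_{\max}$ and the logistic model, which lie in no finite-dimensional space.

## 2. Preliminaries

A design $\xi$ is a probability measure with finite support on a compact set $\mathcal X$. It is an *exact design of size $N$* if $\xi=N^{-1}\sum_{i=1}^N\delta_{x_i}$, where repetitions are allowed.

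Let $\eta_1,\dots,\eta_k$ be regression models, continuous in $x$, with parameter sets $\Theta^{(j)}$. Let $\mathcal I$ be a set of $d$ pairs $(i,j)$ with weights $p_{i,j}>0$. In the comparison $(i,j)$ the parameter of $\eta_i$ is fixed at $\rho_{(i)}$, and we call $\eta_j$ the *rival*. We absorb the weights into the $d$-variate functions
$$f=\bigl(\sqrt{p_{i,j}}\,\eta_i(\cdot,\rho_{(i)})\bigr)_{(i,j)\in\mathcal I},\qquad u_\theta=\bigl(\sqrt{p_{i,j}}\,\eta_j(\cdot,\theta_{(i,j)})\bigr)_{(i,j)\in\mathcal I}.$$
Here $\theta\in\Theta=\prod_{(i,j)\in\mathcal I}\Theta^{(j)}$. We set $n=\dim\Theta$ and $\mathcal U=\{u_\theta:\theta\in\Theta\}$.

The Euclidean norm is denoted by $|\cdot|$ and the Frobenius norm by $|\cdot|_F$. Further, $\|g\|=\sup_x|g(x)|$ and $\|g\|_\xi^2=\int|g|^2\,d\xi$. The $T_p$-criterion and the error of best approximation are
$$T(\xi)=\inf_{u\in\mathcal U}\|f-u\|_\xi^2,\qquad E=\inf_{u\in\mathcal U}\|f-u\|. \tag{2.1}$$
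Clearly $T(\xi)\le E^2$ for every design. The converse was obtained under two assumptions.

- **(A1)** Every model is differentiable in its parameter.
- **(A2)** At a design $\xi^*$ maximizing $T$, the first infimum in (2.1) is attained at exactly one parameter $\theta^*$, and $\theta^*$ is interior to $\Theta$.

**Theorem 2.1** [Braess and Dette (2013), Theorems 3.2 and 4.2]. *Under (A1) and (A2), an optimal design $\xi^*$ satisfies*
$$T(\xi^*)=\|f-u_{\theta^*}\|^2=E^2,\qquad \operatorname{supp}\xi^*\subset\mathcal A:=\{x:|f(x)-u_{\theta^*}(x)|=E\}.$$
*In linear models there is such a design with at most $n+1$ support points.*

The next definition introduces the quantities that replace $n$. Let $\mathcal D$ be the set of all scalar differences $\eta_j(\cdot,\vartheta)-\eta_j(\cdot,\vartheta')$, where $\eta_j$ is a rival and $\vartheta,\vartheta'\in\Theta^{(j)}$.

**Definition 2.2.** The rivals have *dimension at most $m$* at $\xi$ if $\mathcal D$ spans at most $m$ dimensions in $L^2(\xi)$. They have *curvature at most $\kappa\in[0,1]$* at $\xi$ if the closure of $\mathcal U$ in $L^2(\xi)^d$ contains a function $u^*$ with $\|f-u^*\|_\xi^2=T(\xi)$ and
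$$\|f-u\|_\xi^2\ge T(\xi)+(1-\kappa)\|u-u^*\|_\xi^2\qquad\text{for all }u\in\mathcal U. \tag{2.2}$$

Since $L^2(\xi)$ is finite-dimensional, some finite $m$ and the value $\kappa=1$ are always admissible. If $\mathcal U$ is convex, the projection inequality gives (2.2) with $\kappa=0$. This covers linear models with or without convex parameter constraints. For $\kappa>0$, condition (2.2) means that $\mathcal U$ avoids the open ball with center $u^*+(f-u^*)/\kappa$ and radius $\sqrt{T(\xi)}/\kappa$. It is a one-point version of the notion of reach in Federer (1959).

**Example 2.3.** In linear models we may take for $m$ the dimension of the sum of the rival spaces. Then $m\le n$, and $m\le n/(k-1)$ if all pairs are compared. Common regressors reduce $m$ further. For instance, consider five factors and the $15$ models obtained by adding one second-order term to the first-order model. Comparing all pairs gives $d=210$ and $n=1470$, while $m=21$.

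## 3. Duality for exact designs

Our main tool is the following inequality. Its constant does not depend on $d$, and the function $e$ is arbitrary. The proof is given in Section 4.

**Theorem 3.1** (Discretization inequality). *Let $\xi$ be a design with support $S$, and let $a:S\to\mathbb R^m$ and $e:S\to\mathbb R^d$. Put $\Sigma=\int aa^Td\xi$ and let $\tau\ge\operatorname{tr}\Sigma$. Suppose that $\beta>0$ and that one of the following holds:*

1. *$\beta=N-\tau$, and all nonzero eigenvalues of $\Sigma$ are at least $1$;*
2. *$\beta=N-1-\tau$.*

*Then there are $x_1,\dots,x_N\in S$ such that, for all $H\in\mathbb R^{m\times d}$,*
$$\sum_{i=1}^N|e(x_i)-H^Ta(x_i)|^2\ \ge\ \beta\bigl(\|e-H^Ta\|_\xi^2-|H|_F^2\bigr). \tag{3.1}$$

For $0<\gamma<1$ define $c(\gamma,0)=1-\gamma$ and
$$c(\gamma,\kappa)=\frac1{\kappa^2}\max_{1\le r\le\gamma^{-1/2}}(1-\gamma r)\Bigl(1-\frac1r\Bigr)\bigl(1-(1-\kappa)^2r\bigr),\qquad 0<\kappa\le1. \tag{3.2}$$
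This function satisfies
$$c(\gamma,1)=(1-\sqrt\gamma)^2,\qquad c(\gamma,\kappa)\ge1-\frac{\gamma}{1-\kappa}\quad(\kappa<1). \tag{3.3}$$
The inequality is trivial if $\kappa=0$ or $\gamma\ge1-\kappa$. Otherwise it follows by taking for $r$ the smaller of $1/(1-\kappa)$ and $(1-\kappa)/\gamma$. Table 1 lists some values.

**Table 1.** *The constant $c(m/N,\kappa)$*

| $N/m$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| $\kappa=0$ | 0.500 | 0.750 | 0.900 | 0.990 |
| $\kappa=1/2$ | 0.224 | 0.545 | 0.806 | 0.980 |
| $\kappa=1$ | 0.086 | 0.250 | 0.468 | 0.810 |

**Theorem 3.2** (Main theorem). *Let the rivals have dimension at most $m$ and curvature at most $\kappa$ at a design $\xi$, and let $N>m\ge1$. Then there is an exact design $\xi_N$ of size $N$ with $\operatorname{supp}\xi_N\subset\operatorname{supp}\xi$ and*
$$T(\xi_N)\ge c(m/N,\kappa)\,T(\xi). \tag{3.4}$$
*In particular, if $\xi=\xi^*$ is as in Theorem 2.1, then $\operatorname{supp}\xi_N\subset\mathcal A$ and*
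$$c(m/N,\kappa)\,\inf_{\theta\in\Theta}\|f-u_\theta\|^2\ \le\ T(\xi_N)\ \le\ \inf_{\theta\in\Theta}\|f-u_\theta\|^2. \tag{3.5}$$

Inequality (3.4) needs neither (A1) nor (A2). By the remarks after Definition 2.2, (3.5) applies to every problem covered by Theorem 2.1, and its two sides agree in the limit $N\to\infty$.

*Proof.* Let $W$ be the span of $\mathcal D$ in $L^2(\xi)$. Write $f-u^*=e_0+g$ with $g\in W^d$ and $e_0\perp W^d$, so that $T(\xi)=\|e_0\|_\xi^2+\|g\|_\xi^2$. For $u\in\mathcal U$ we have $u-u^*\in W^d$. Hence $f-u=e_0+z$ with $z=g-(u-u^*)\in W^d$, and (2.2) becomes
$$\kappa\|z\|_\xi^2+2(1-\kappa)\langle z,g\rangle_\xi\ge(2-\kappa)\|g\|_\xi^2. \tag{3.6}$$

Put $\gamma=m/N$. Choose $r\in[1,\gamma^{-1/2}]$ and $t\ge0$ with $\kappa t=(1-\gamma r)(1-1/r)$, and set
$$\omega=1-\gamma r>0,\qquad \alpha=(1-\kappa)tr/\omega .$$
Let $a$ be $\sqrt r$ times a vector of orthonormal basis functions of $W$. We apply the first case of Theorem 3.1 with $e=e_0+\alpha g$, $\tau=rm$ and $\beta=N\omega$. The resulting exact design $\xi_N$ does not depend on $u$.

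Given $u$, define $H$ by $H^Ta=\alpha g-z$. Then $e-H^Ta=f-u$ and $|H|_F^2=\|z-\alpha g\|_\xi^2/r$. By (3.1) and (3.6),
$$\begin{aligned}
\|f-u\|_{\xi_N}^2&\ge\omega\|e_0\|_\xi^2+\omega\|z\|_\xi^2-\frac\omega r\|z-\alpha g\|_\xi^2\\
&=\omega\|e_0\|_\xi^2+t\bigl[\kappa\|z\|_\xi^2+2(1-\kappa)\langle z,g\rangle_\xi\bigr]-\frac{\omega\alpha^2}{r}\|g\|_\xi^2\\
&\ge\omega\|e_0\|_\xi^2+\bar c\,\|g\|_\xi^2,
\end{aligned}$$
where
$$\bar c=(2-\kappa)t-(1-\kappa)^2t^2\frac{r}{1-\gamma r}. \tag{3.7}$$
Expanding the square shows that $\omega-\bar c=(\omega/r)(1-\alpha)^2\ge0$. Therefore $T(\xi_N)\ge\bar c\,T(\xi)$.

If $\kappa=0$, the choice $r=1$, $t=1-\gamma$ gives $\bar c=1-\gamma$. If $\kappa>0$, then $t$ is determined by $r$, and $tr/\omega=(r-1)/\kappa$. In this case $\bar c=(t/\kappa)(1-(1-\kappa)^2r)$, whose maximum over $r$ is (3.2). This proves (3.4), and (3.5) follows from Theorem 2.1. $\square$

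A mean over $\xi_N$ is at most the maximum over its support. Thus we also obtain a statement about the approximation problem alone.

**Corollary 3.3.** *In the situation of (3.5) there is a set $\mathcal S\subset\mathcal A$ of at most $N$ points such that*
$$\inf_{\theta}\max_{x\in\mathcal S}|f(x)-u_\theta(x)|^2\ge c(m/N,\kappa)E^2 .$$

If the only rival is the constant model, then $E$ is the circumradius of $f(\mathcal X)$. In that case the corollary reduces to the dimension-free form of the generalized Jung inequality of Henk (1992).

**Example 3.4.** Suppose that an efficiency of $90\%$ is to be guaranteed in Example 2.3.

- Rounding a design with $n+1$ points requires $N=14{,}710$.
- Carathéodory's theorem for the moments of order at most four reduces the support to $126$ points, and rounding then requires $N=1260$.
- The bound of Lau, Wang and Zhou (2024) with $m'=21$ requires $N=7595$.
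- By Theorem 3.2, $N=210$ observations suffice.

**Example 3.5.** With discrete priors, the Bayesian criterion of Dette, Melas and Guchenko (2015) is a $T_p$-criterion in which every node of a prior generates its own comparisons. Adding nodes increases $n$ but leaves $\mathcal D$ unchanged. For linear rivals, the efficiency $1-m/N$ is therefore attainable for any number of nodes, even if the models carrying the priors are nonlinear.

## 4. Discretization of $d$-variate functions

We prove Theorem 3.1 by the method of interlacing polynomials of Marcus, Spielman and Srivastava (2015, 2022). Brändén (2018) extended this method to hyperbolic polynomials, and Lau, Wang and Zhou (2024) applied it to information matrices. The information matrix of $(a,e)$ has order $m+d$. We avoid this dependence on $d$ by using a polynomial of degree $m+1$ that records only the total residual sum of squares.

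We begin with two reductions. After an orthogonal transformation of $a$, we have $\Sigma=\operatorname{diag}(r_1,\dots,r_m)$. Components with $r_j=0$ vanish on $S$ and can be deleted, so we assume that all $r_j>0$. If no component remains, it suffices to repeat a point at which $|e|$ is largest.

We may also assume that
$$\sigma_0:=\min_H\|e-H^Ta\|_\xi^2>0. \tag{4.1}$$
Otherwise, split each point into two copies of half the mass, and append to $e$ a component equal to $\varepsilon$ on one copy and $-\varepsilon$ on the other. The new problem satisfies (4.1). Its solution, applied to matrices with last column zero, gives (3.1) up to an error of at most $N\varepsilon^2$. Since $S^N$ is finite, we can let $\varepsilon\to0$.

### 4.1. A polynomial for the residual sum of squares

Let $\mathcal Q$ be the real vector space of functions
$$q(H)=\operatorname{tr}(H^TAH)-2\operatorname{tr}(B^TH)+b,\qquad H\in\mathbb R^{m\times d},$$
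with $A$ symmetric. Let $\mathcal C$ be the open cone of those $q$ for which $A$ is positive definite and $\min q>0$. Adding a nonnegative $q$ to an element of $\mathcal C$ gives an element of $\mathcal C$.

For $x\in S$ and a design $\zeta$ on $S$ put
$$q_x(H)=|e(x)-H^Ta(x)|^2,\qquad q_\zeta=\int q_x\,d\zeta(x).$$
By our reductions, $q_\xi\in\mathcal C$. Define
$$F(q)=b\det A-\operatorname{tr}\bigl(B^T\operatorname{adj}(A)B\bigr).$$
This is a homogeneous polynomial of degree $m+1$, and $F(q)=\det A\cdot\min q$ if $A$ is positive definite.

**Lemma 4.1.**

1. *For $q\in\mathcal Q$ and $x\in S$, the function $s\mapsto F(q+sq_x)$ is affine.*
2. *$F(q+\mathrm iq')\ne0$ for all $q\in\mathcal Q$ and $q'\in\mathcal C$.*
3. *$F$ vanishes on the boundary of $\mathcal C$.*

*Proof.* (1) Let $B_l$ be the $l$th column of $B$ and $y_l=(a(x)^T,e_l(x))^T$. Then
$$F(q+sq_x)=\sum_{l=1}^d\det\left[\begin{pmatrix}A&B_l\\B_l^T&b/d\end{pmatrix}+s\,y_ly_l^T\right],$$
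and a determinant is affine along a direction of rank one.

(2) Let $(A,B,b)$ be the complex coefficients of $q+\mathrm iq'$. The matrix $A'=\operatorname{Im}A$ is positive definite, so $A$ is invertible. With $H=A^{-1}B=H_1+\mathrm iH_2$ we have
$$\frac{F(q+\mathrm iq')}{\det A}=b-\operatorname{tr}(B^TH)=b-2\operatorname{tr}(B^TH_1)+\operatorname{tr}(\bar H^TAH).$$
The imaginary part of this number is $q'(H_1)+\operatorname{tr}(H_2^TA'H_2)>0$.

(3) A boundary point $q$ is a nonnegative function that does not belong to $\mathcal C$. If $A$ is positive definite, then $\min q=0$. Otherwise $\det A=0$. In the latter case nonnegativity forces the columns of $B$ into the range of $A$, so that $\operatorname{adj}(A)B=0$. $\square$

Write $\partial=d/ds$. The next lemma selects the points.

**Lemma 4.2.** *For every $q_0\in\mathcal Q$ there are $x_1,\dots,x_N\in S$ such that the largest zero of*
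$$s\mapsto F\Bigl(q_0+\sum_{i=1}^Nq_{x_i}+sq_\xi\Bigr)$$
*is at most the largest zero of $(1+\partial)^NF(q_0+sq_\xi)$. Both polynomials have only real zeros.*

*Proof.* Call a real polynomial $G$ on $\mathcal Q$ admissible if it has properties (1) and (2) of Lemma 4.1. Let $D_\zeta$ denote differentiation in the direction $q_\zeta$. For admissible $G$, property (1) gives
$$\int G(q+q_x)\,d\zeta(x)=(1+D_\zeta)G(q). \tag{4.2}$$

The polynomial (4.2) is again admissible. Property (1) is clear from its left-hand side. For (2), fix $q\in\mathcal Q$ and $q'\in\mathcal C$. The polynomial $p(s)=G(q+\mathrm iq'+sq_\zeta)$ has no zero with $\operatorname{Im}s\ge0$. Hence $p'(0)/p(0)$ is either zero or has negative imaginary part, and $p(0)+p'(0)\neq0$.

In particular, $G_\nu=(1+D_\xi)^\nu F$ is admissible for every $\nu\ge0$. For fixed $q\in\mathcal Q$ consider the polynomials
$$s\mapsto G_\nu(q+q_x+sq_\xi),\qquad x\in S.$$
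They have degree $m+1$ and the common leading coefficient $F(q_\xi)>0$. By (4.2), each of their convex combinations has the form $(1+D_\zeta)G_\nu(q+sq_\xi)$. It has only real zeros because $q_\xi\in\mathcal C$.

We now use Lemmas 4.2 and 4.5 of Marcus, Spielman and Srivastava (2015). If polynomials of equal degree have positive leading coefficients and all their convex combinations have only real zeros, then the largest zero of any convex combination is at least the largest zero of one of the polynomials. Consequently, for some $x\in S$ the largest zero of $G_\nu(q+q_x+sq_\xi)$ is at most that of $G_{\nu+1}(q+sq_\xi)$.

Start with $q=q_0$ and apply this for $\nu=N-1,\dots,0$, each time adding the selected $q_x$ to $q$. $\square$

### 4.2. Location of the zeros

For $J\subset\{1,\dots,m\}$ let $P_J(s)=\prod_{j\in J}(\beta+r_js)$. The first part of the following proof is an induction in the manner of Heilmann and Lieb (1972). The second is the barrier argument of Batson, Spielman and Srivastava (2012), in the form given by Marcus, Spielman and Srivastava (2022).

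**Lemma 4.3.** *In both cases of Theorem 3.1, $(1+\partial)^N(sP_J)>0$ for all $J$ and all $s>-\beta$.*

*Proof.* Put $V_{J,\nu}=(1+\partial)^\nu P_J$ and $U_{J,\nu}=(1+\partial)^\nu(sP_J)$. Then $U_{J,\nu}=sV_{J,\nu}+\nu V_{J,\nu-1}$. Suppose that
$$V_{J,\nu-1}>0\quad\text{and}\quad0\le V_{J,\nu-1}'\le\Bigl(\frac\nu\beta-1\Bigr)V_{J,\nu-1}\qquad\text{on }(-\beta,\infty). \tag{4.3}$$
Then $0<V_{J,\nu}\le(\nu/\beta)V_{J,\nu-1}$, and so $U_{J,\nu}\ge(s+\beta)V_{J,\nu}>0$ on this interval. It therefore suffices to prove (4.3) for $\nu=N$. For $J=\emptyset$, (4.3) holds whenever $\nu\ge\beta$.

*Case 1.* We show by induction on $|J|$ that (4.3) holds for all integers $\nu\ge\beta+\sum_{j\in J}r_j$. This range includes $N$. Let $j\in J$. Since $r_j\ge1$, the induction hypothesis applies to $J\setminus j$ and $\nu-1$. Hence $V_{J\setminus j,\nu-1}$ and $U_{J\setminus j,\nu-1}$ are positive, and
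$$V_{J,\nu-1}=\beta V_{J\setminus j,\nu-1}+r_jU_{J\setminus j,\nu-1}\ge\beta V_{J\setminus j,\nu-1}>0 .$$
The identity $V'_{J,\nu-1}=\sum_{j\in J}r_jV_{J\setminus j,\nu-1}$ now gives (4.3).

*Case 2.* Let $J\ne\emptyset$, $\phi=\tau/\beta$ and $\delta=1/(1+\phi)=\beta/(N-1)$. Let $V$ be a nonconstant polynomial with only real zeros and positive leading coefficient. Then $V+V'$ has the same properties. Call $s_0$ a *barrier* for $V$ if it exceeds all zeros of $V$ and $\Phi(s_0)\le\phi$, where $\Phi=V'/V$. To the right of the zeros, $\Phi$ is positive and decreasing, and $1/\Phi$ is concave by the Cauchy–Schwarz inequality.

We claim that $s_1=s_0-\delta$ is then a barrier for $V+V'$. The distance from $s_0$ to the largest zero of $V$ is at least $1/\phi>\delta$. Thus $V+V'>0$ on $[s_1,\infty)$. With $\psi=\Phi(s_1)$, the logarithmic derivative of $V+V'$ at $s_1$ is
$$\psi+\Phi'(s_1)/(1+\psi).$$
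This is at most $\phi$ if $\psi\le\phi$. If $\psi>\phi$, concavity gives $1/\phi-1/\psi\le-\delta\Phi'(s_1)/\psi^2$. Hence
$$-\Phi'(s_1)\ge(\psi-\phi)(\psi/\phi+\psi)\ge(\psi-\phi)(1+\psi),$$
and the claim follows in this case too.

Since $0$ is a barrier for $P_J$, the point $-(N-1)\delta=-\beta$ is a barrier for $V_{J,N-1}$. As $\phi<N/\beta-1$, this proves (4.3) for $\nu=N$. $\square$

*Proof of Theorem 3.1.* Take $q_0(H)=\beta|H|_F^2$ and $I=\{1,\dots,m\}$. Put $\sigma_j=|\int a_je\,d\xi|^2/r_j$ for $j\in I$. Then $\|e\|_\xi^2=\sigma_0+\sum_{j\in I}\sigma_j$, and
$$F(q_0+sq_\xi)=P_I(s)\Bigl(s\|e\|_\xi^2-\sum_{j\in I}\frac{s^2r_j\sigma_j}{\beta+r_js}\Bigr)=\sigma_0\,sP_I(s)+\beta\sum_{j\in I}\sigma_j\,sP_{I\setminus j}(s).$$
By Lemma 4.3, $(1+\partial)^NF(q_0+sq_\xi)$ is positive for $s>-\beta$. Lemma 4.2 provides points such that $F$ does not vanish at
$$q^{(s)}=q_0+\sum_{i=1}^Nq_{x_i}+sq_\xi,\qquad s>-\beta .$$
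For $s>0$ we have $q^{(s)}\in\mathcal C$. By Lemma 4.1(3), $q^{(s)}$ remains in $\mathcal C$ for all $s>-\beta$. Hence $q^{(-\beta)}\ge0$, which is (3.1). $\square$

## 5. The number of support points

We now show that the constant in Theorem 3.2 is optimal.

### 5.1. Linear models

**Theorem 5.1.** *For all $N>m\ge1$ and $\varepsilon>0$ there is a problem with a single linear rival of dimension $m$, satisfying (A1), (A2) and $E>0$, in which every exact design of size $N$ has $T(\xi_N)\le(1-m/N+\varepsilon)E^2$.*

*Proof.* Let $\mathcal X=\{1,\dots,L\}$ with $L>m$. Compare each of the $L$ indicator functions of points, with weight $1/L$, against the polynomials of degree less than $m$. A design with at most $m$ support points has $T=0$. For any other design, with masses $w_l$, the least squares fits are unique and
$$L\,T(\xi)=\sum_{l}w_l(1-h_l).$$
Here the $h_l\ge0$ are the diagonal entries of the weighted hat matrix. They sum to $m$ and vanish off the support.

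The uniform design shows that $LE^2\ge1-m/L$. An exact design has $w_l\ge1/N$ on its support, and so $LT(\xi_N)\le1-m/N$. It remains to take $L$ large. $\square$

**Example 5.2.** In this construction take $m=1$ and multiply the $l$th indicator function by a parameter $\rho_l$. Then
$$T(\xi)=L^{-1}\sum_l\rho_l^2w_l(1-w_l).$$
For $\rho$ near $(1,\dots,1)$ the maximizer is unique and close to the uniform design. It thus has $L=n$ support points.

Conjecture 4.5 of Braess and Dette (2013) predicts $1+\max_j\dim\Theta^{(j)}=2$ points whenever the support size is locally constant in $\rho$, so it fails here. A support bound independent of $d$ must therefore allow for some loss of efficiency.

### 5.2. Arbitrary curvature and arbitrary masses

Fix $0<\gamma<1$ and put $N=\lceil m/\gamma\rceil$. Let $\pi$ be the Marchenko–Pastur law. It is the limiting spectral distribution of $N^{-1}\sum_{i\le N}g_ig_i^T$ for independent standard normal vectors $g_i\in\mathbb R^m$ [see Bai and Silverstein (2010), Chapter 3]. Its support begins at $\lambda_-=(1-\sqrt\gamma)^2$. The function
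$$\Gamma(\mu)=\int\frac{d\pi(\lambda)}{\lambda-\mu}=\frac{1-\gamma-\mu-\sqrt{(1+\gamma-\mu)^2-4\gamma}}{2\gamma\mu},\qquad\Gamma(0)=\frac1{1-\gamma},$$
is positive, continuous and increasing on $(-\infty,\lambda_-]$.

As $r$ runs through $[1,\gamma^{-1/2}]$, the number $\mu=(1-\gamma r)(1-1/r)$ runs through $[0,\lambda_-]$. The square root then equals $1/r-\gamma r$, so that $\Gamma(\mu)=r/(1-\gamma r)$. Comparison with (3.7) yields
$$c(\gamma,\kappa)=\max\bigl\{(2-\kappa)t-(1-\kappa)^2t^2\,\Gamma(\kappa t):\ t\ge0,\ \kappa t\le\lambda_-\bigr\}. \tag{5.1}$$

For a design on $\mathbb R^m$ write $M(\xi)=\int xx^Td\xi$. Call $\varphi:[0,\infty)\to[0,\infty)$ a *test function* if it is convex and nonincreasing and $s\mapsto\varphi(s^2)$ is Lipschitz. The following auxiliary construction uses the concentration of spectral statistics, as in Guionnet and Zeitouni (2000).

**Lemma 5.3.** *Let $\varepsilon>0$ and finitely many test functions be given. For all large $m$ there is a finite set $\mathcal X\subset\{x\in\mathbb R^m:|x|^2=m\}$ with the following properties.*

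1. *Some design on $\mathcal X$ has $M(\xi)=I_m$.*
2. *Every design on $\mathcal X$ with at most $N$ support points satisfies $m^{-1}\operatorname{tr}\varphi(M(\xi))\ge\int\varphi\,d\pi-\varepsilon$ for each given $\varphi$.*

*Proof.* Let $L=m^2$, and let $g_1,\dots,g_L$ be independent standard normal vectors. Put
$$C=L^{-1}\sum_ig_ig_i^T,\qquad v_i=C^{-1/2}g_i,\qquad x_i=\sqrt m\,v_i/|v_i| .$$
The masses $|v_i|^2/(mL)$ at the points $x_i$ give (1).

By the standard tail bounds for Gaussian matrices [Davidson and Szarek (2001)] and for the $\chi^2$-distribution, the following holds with probability tending to one. All eigenvalues of $C$ are within $m^{-1/4}$ of $1$, and $|g_i|^2\ge m(1-m^{-1/4})$ for all $i$. We work on this event.

Let $\xi$ have masses $w_i$, at most $N$ of them positive, and put $K(w)=\sum_iw_ig_ig_i^T$. With eigenvalues in increasing order, we have $\lambda_j(M(\xi))\le(1+o(1))\lambda_j(K(w))$, uniformly in $w$ and $j$.

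Define $\tilde w$ by deleting the masses larger than $m^{-1/2}$, rounding the others up to multiples of $N^{-2}$, and dividing by $1+1/N$. Then $\sum_i\tilde w_i\le1$ and $\max_i\tilde w_i\le2m^{-1/2}$. Moreover, $\tilde w$ belongs to a deterministic set of at most $(L(N^2+1))^N=e^{O(m\log m)}$ vectors.

The deleted terms form a matrix of rank at most $\sqrt m$. Weyl's inequalities therefore give
$$\lambda_j(M(\xi))\le(1+o(1))\,\lambda_{j+\lfloor\sqrt m\rfloor}(K(\tilde w)),\qquad j\le m-\lfloor\sqrt m\rfloor .$$
We have $0\le\varphi\le\varphi(0)$, and $\varphi((1+\delta)\lambda)\ge\varphi(\lambda)-\delta\varphi(0)$ for $\delta\geq 0$ by convexity. Hence, uniformly in $\xi$,
$$m^{-1}\operatorname{tr}\varphi(M(\xi))\ge Z(\tilde w)-o(1),\qquad Z(\tilde w):=m^{-1}\operatorname{tr}\varphi(K(\tilde w)).$$

It remains to bound $Z(\tilde w)$ under the unconditioned Gaussian law. The mean $\mathbb EZ(\tilde w)$ is a convex, symmetric and nonincreasing function of $N$ masses whose sum is at most $1$. It is thus at least its value at $(1/N,\dots,1/N)$, and this value tends to $\int\varphi\,d\pi$.

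Let $\ell$ be a Lipschitz constant of $\varphi(s^2)$. The singular values of a matrix form a $1$-Lipschitz function with respect to $|\cdot|_F$. So $Z(\tilde w)$ is a Lipschitz function of $(g_1,\dots,g_L)$ with constant $\ell(\max_i\tilde w_i/m)^{1/2}$. Gaussian concentration yields
$$\mathbb P\bigl(Z(\tilde w)<\mathbb EZ(\tilde w)-\varepsilon/2\bigr)\le\exp\bigl(-\varepsilon^2m^{3/2}/(16\ell^2)\bigr).$$
A union bound over $\tilde w$ and $\varphi$ shows that (2) holds with probability tending to one. $\square$

**Theorem 5.4.** *Let $0<\gamma<1$, $0\le\kappa\le1$ and $\varepsilon>0$. For all large $m$ there is a problem satisfying (A1), (A2) and $\max T=E^2=1$ with the following properties. The rivals have dimension at most $m$ and curvature at most $\kappa$ at every optimal design, and*
$$T(\xi)\le c(\gamma,\kappa)+\varepsilon$$
*for every design with at most $\lceil m/\gamma\rceil$ support points, whatever its masses.*

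*Proof.* By (3.2), $c(\gamma,\kappa')\le c(\gamma,1)/\kappa'^2$. The case $\kappa=1$ therefore follows from the case of a $\kappa'<1$ close to $1$, and we assume $\kappa<1$.

*The design space.* Fix a small $\delta>0$. For each multiple $\mu$ of $\delta$ in $[0,\lambda_-]$, let $\varphi_\mu(\lambda)=1/(\lambda-\mu+\delta)$ for $\lambda\ge\mu$, continued by its tangent on $[0,\mu]$. Apply Lemma 5.3, with a sufficiently small tolerance, to these functions and to $(\lambda_-+\delta-\lambda)_+$. The last function has a positive integral. We obtain a set $\mathcal X$ on which every design with at most $N$ points satisfies
$$\lambda_{\min}(M)<\lambda_-+\delta,\qquad m^{-1}\operatorname{tr}\varphi_\mu(M)\ge\Gamma(\mu-\delta)-\delta, \tag{5.2}$$
where $M=M(\xi)$.

*The models.* For each $v\in\{\pm m^{-1/2}\}^m$ we compare the function $v^Tx$, with weight $2^{-m}$, against the rival $b_v(\vartheta)^Tx$, where
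$$b_v(\vartheta)=\frac{\vartheta+\kappa|\vartheta|^2v/2}{1+\kappa^2|\vartheta|^2/4},\qquad\vartheta\in v^\perp\cong\mathbb R^{m-1}.$$
This map parametrizes the surface $2v^Tb=\kappa|b|^2$, with one point omitted if $\kappa>0$. On this surface $|v-b|^2=1+(1-\kappa)|b|^2$. Hence a design with $M=I_m$ has $T=1$, the unique minimizer $\theta^*=0$, and curvature at most $\kappa$. Since $u_0=0$ and $|f(x)|^2=|x|^2/m=1$ on $\mathcal X$, we get $\max T=E^2=1$.

Conversely, let $\xi$ be optimal. Then $T(\xi)=1=\|f\|_\xi^2$, so $\vartheta=0$ is a minimizer in every comparison. Differentiation shows that every $v$ is an eigenvector of $M$. For $m\ge3$, vectors $v$ that differ in one coordinate are not orthogonal, so all the eigenvalues agree. As $\operatorname{tr}M=m$, we have $M=I_m$. Thus (A2) and the curvature bound hold at every optimal design.

*The upper bound.* Let $\xi$ have at most $N$ support points. Substituting $y=v-b$, we see that $T(\xi)$ is the mean over $v$ of
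$$T_v=\inf\bigl\{y^TMy:\ \kappa|y|^2+2(1-\kappa)v^Ty\ge2-\kappa\bigr\}.$$
The constraint may be written as an inequality because any feasible $y$ can be shrunk until equality holds.

The point $y=2v$ is strictly feasible. The S-lemma, that is, Lagrangian duality for one quadratic constraint [Boyd and Vandenberghe (2004), Appendix B], provides $t=t_v\ge0$ such that
$$T_v\le y^T(M-\kappa tI_m)y-2t(1-\kappa)v^Ty+(2-\kappa)t\qquad\text{for all }y .$$
In particular, $\kappa t\le\lambda_{\min}(M)<\lambda_-+\delta$.

Let $\mu$ be the largest multiple of $\delta$ not exceeding $\min(\kappa t,\lambda_-)$. Then $\kappa t-2\delta<\mu\le\kappa t$ and $\varphi_\mu(M)=(M-(\mu-\delta)I_m)^{-1}$. The choice $y=(1-\kappa)t\,\varphi_\mu(M)v$ gives
$$T_v\le(2-\kappa)t-(1-\kappa)^2t^2\,v^T\varphi_\mu(M)v .$$

For uniformly distributed $v$ and a symmetric matrix $R$, the variable $v^TRv$ has mean $\operatorname{tr}R/m$ and variance at most $2|R|_F^2/m^2$. By (5.2) and Chebyshev's inequality, all but a fraction $O(1/m)$ of the vectors $v$ satisfy $v^T\varphi_\mu(M)v\ge\Gamma(\mu-\delta)-2\delta$ for each of the finitely many $\mu$. For these vectors,
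$$T_v\le c_\delta:=\sup\bigl\{(2-\kappa)t-(1-\kappa)^2t^2\bigl(\Gamma(\kappa t-3\delta)-2\delta\bigr):\ t\ge0,\ \kappa t\le\lambda_-+\delta\bigr\}.$$

For the remaining vectors we use $T_v\le v^TMv$. Since $\operatorname{tr}M=m$, the second moment of $v^TMv$ is at most $3$. By the Cauchy–Schwarz inequality these vectors contribute $O(m^{-1/2})$. Hence $T(\xi)\le c_\delta+O(m^{-1/2})$, uniformly in $\xi$.

Finally, $c_\delta\to c(\gamma,\kappa)$ as $\delta\to0$. For $\kappa>0$ this follows from (5.1) by uniform continuity, and for $\kappa=0$ we have $c_\delta=1/(\Gamma(-3\delta)-2\delta)$. Choose first $\delta$ small and then $m$ large. $\square$

## 6. Nonlinear models of infinite dimension

For many nonlinear models the span of $\mathcal D$ is infinite-dimensional. The number $m$ in Theorem 3.2 can then be as large as the support of $\xi$. The second case of Theorem 3.1 allows us to replace it by a trace.

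**Definition 6.1.** The rivals have *effective dimension at most $\tau$* at $\xi$ if there is a map $a$ from $\operatorname{supp}\xi$ into a Hilbert space, with $\int|a|^2d\xi\le\tau$, such that every $h\in\mathcal D$ can be written on $\operatorname{supp}\xi$ as
$$h=\langle b,a\rangle\qquad\text{with }|b|\le\|h\|_\xi .$$

An orthonormal basis shows that $\tau=m$ is admissible. Bounds for the individual rivals can be added, because their maps $a$ can be concatenated.

**Theorem 6.2.** *Let the rivals have effective dimension at most $\tau>0$ and curvature at most $\kappa$ at $\xi$. For every $N$ there is an exact design $\xi_N$ of size $N$ on $\operatorname{supp}\xi$ with*
$$T(\xi_N)\ge\Bigl(1-\frac1N-\min\Bigl\{\frac{\tau}{(1-\kappa)N},\ 4\sqrt{\frac\tau N}\Bigr\}\Bigr)T(\xi).$$
*For $\kappa=1$ the first entry of the minimum is omitted.*

*Proof.* After projecting onto the span of the values of $a$, we may assume that the Hilbert space is finite-dimensional. The representation in Definition 6.1 passes to multiples and to limits. For $r>0$ and $u\in\mathcal U$ we can thus write $u-u^*=H^T(\sqrt r\,a)$ with $|H|_F^2\le\|u-u^*\|_\xi^2/r$.

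If $N-1-r\tau>0$, the second case of Theorem 3.1 with $e=f-u^*$ gives a design with
$$\|f-u\|_{\xi_N}^2\ge\Bigl(1-\frac{1+r\tau}N\Bigr)\Bigl(\|f-u\|_\xi^2-\frac1r\|u-u^*\|_\xi^2\Bigr)\qquad\text{for all }u\in\mathcal U .$$
Each of the two asserted bounds needs proof only when it is positive. For the first, take $r=1/(1-\kappa)$ and use (2.2). For the second, take $r=2\sqrt{N/\tau}$ and use $\|u-u^*\|_\xi\le2\|f-u\|_\xi$. This gives the factor
$$\bigl(1-1/N-2\sqrt{\tau/N}\bigr)\bigl(1-2\sqrt{\tau/N}\bigr)\ge1-1/N-4\sqrt{\tau/N}.\qquad\square$$

For the usual dose–response models, one value of $\tau$ serves for all designs. The first step of the proof is the Bautin ideal argument for Bernstein inequalities; see Françoise and Yomdin (1997).

**Theorem 6.3.** *Let $\mathcal X$ be a compact interval. Suppose that each rival is a finite sum $\sum_i\alpha_i\phi_i(x,\vartheta)$, where the $\alpha_i$ are real parameters, $\vartheta$ varies within a compact set $K$, and the $\phi_i$ are real analytic near $\mathcal X\times K$. Then there is a number $\tau<\infty$, depending only on $\mathcal X$ and the rivals, that bounds the effective dimension at every design.*

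Theorem 6.2 then holds with the same $\tau$ for all fixed functions, all weights and any number of comparisons.

*Proof.* It suffices to treat one rival on $\mathcal X=[-1,1]$. By homogeneity we may restrict the linear parameters to the unit ball. The differences then belong to a family $h(\cdot,y)$, with $y$ in a compact set $Y$. The function $h$ is bounded and holomorphic on $\mathcal E_\varrho\times O$ for some $\varrho>1$ and some complex neighborhood $O$ of $Y$. Here $\mathcal E_\varrho$ is the open ellipse with foci $\pm1$ and semiaxis sum $\varrho$.

*Step 1: compactness.* Expand $h(\cdot,y)=\sum_lc_l(y)\chi_l$ in the Chebyshev polynomials $\chi_l$. The $c_l$ are holomorphic on $O$, and $|c_l|\le C_0\varrho^{-l}$. Fix $y_0\in Y$. The ring of holomorphic germs at $y_0$ is Noetherian, so the ideal generated by all $c_l$ is generated by some $c_0,\dots,c_{l_0}$.

We use Cartan's theorem on division with bounds [Gunning and Rossi (1965), Section II.D]. It provides a neighborhood of $y_0$ and a constant $C_1$ with the following property. Every bounded holomorphic function $g$ on $O$ whose germ lies in the ideal equals $\sum_{j\le l_0}g_jc_j$ on that neighborhood, with $|g_j|\le C_1\sup_O|g|$.

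Apply this to $g=c_l$. Since $|c_j(y)|\le2\|h(\cdot,y)\|$ and $Y$ is compact, we obtain
$$|c_l(y)|\le C_2\varrho^{-l}\|h(\cdot,y)\|\qquad\text{for all }l\text{ and all }y\in Y.$$
The nonzero differences, normalized by $\|h\|=1$, are therefore locally uniformly bounded on $\mathcal E_\varrho$. By Montel's theorem their closure $\mathcal F$ is compact. It does not contain the zero function.

*Step 2: factorization.* For $h_0\in\mathcal F$ choose $\varrho_0\in(1,\varrho)$ such that $h_0$ has no zero on the boundary of $\mathcal E_{\varrho_0}$. By Hurwitz's theorem, every $h\in\mathcal F$ near $h_0$ has the same number of zeros in $\mathcal E_{\varrho_0}$, and they are close to those of $h_0$. Write $h=Pq$, where $P$ is the real monic polynomial with these zeros. Then $|q|$ and $1/|q|$ are uniformly bounded on the boundary of $\mathcal E_{\varrho_0}$, and hence inside.

Finitely many such neighborhoods cover $\mathcal F$. So there are constants $\nu$, $C$ and $\varrho_1>1$ such that every $h\in\mathcal F$ has a factorization $h=Pq$ with
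$$\deg P\le\nu,\qquad |q|\ge1/C\ \text{ on }\mathcal X,\qquad q=\sum_l\beta_l\chi_l,\quad|\beta_l|\le C\varrho_1^{-l}.$$

*Step 3: the map $a$.* Given $\xi$, let $(p_i)$ be an orthonormal basis in $L^2(\xi)$ of the polynomials of degree at most $\nu$. Put $Z=\sum_{l\ge0}\varrho_1^{-l}$, $\lambda=C^2\sqrt Z$ and
$$a=\bigl(\lambda\varrho_1^{-l/2}p_i\chi_l\bigr)_{i,l},\qquad b=\bigl(\lambda^{-1}\varrho_1^{l/2}\beta_l\langle P,p_i\rangle_\xi\bigr)_{i,l}.$$
Then $h=\langle b,a\rangle$ on $\operatorname{supp}\xi$, and
$$|b|^2\le\lambda^{-2}C^2Z\|P\|_\xi^2\le\|h\|_\xi^2,\qquad\int|a|^2d\xi\le(\nu+1)C^4Z^2 .$$
The last bound does not depend on $\xi$. $\square$

**Example 6.4.** Theorem 6.3 covers the linear, quadratic, $\mathrm E_{\max}$ and logistic models of the dose-finding example in Braess and Dette (2013), provided that the nonlinear parameters lie in compact sets on which the models are regular. The linear parameters may be unrestricted. For a Bayesian criterion with any number of prior nodes, $O(\varepsilon^{-2})$ observations therefore suffice for the efficiency $1-\varepsilon$. If the curvature at the optimal design is at most $\kappa<1$, then $O(1/((1-\kappa)\varepsilon))$ observations suffice.

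## 7. Concluding remarks

The number of points needed to attain the value $E^2$ can grow linearly with the number of comparisons (Example 5.2). The number of observations needed to attain a given fraction of $E^2$ is bounded in terms of the dimension and the curvature of the rivals alone. By Theorems 3.2 and 5.4, $c(m/N,\kappa)$ is the best guarantee that depends only on $m/N$ and $\kappa$. The proof is constructive once an approximate design and its least squares fit are known, since Lemma 4.2 selects each observation by comparing the largest zeros of polynomials of degree at most $m+1$.

These are worst-case results. If a particular optimal design has fewer than $m$ support points, ordinary rounding may do better. For $\kappa=0$ the constant is optimal for each pair $(m,N)$, whereas for $\kappa>0$ we have proved optimality only as $m$ and $N$ grow proportionally. We do not claim that the constants in Section 6 are sharp.
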